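\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tow}{tow}

\title{On the Cash Needed for Efficient Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Subsidies for contrarian actions can make the expected number of mistakes in sequential social learning finite. Brandl, Huang, and Jain show that the subsidies offered must sum to infinity, although expected payments can be arbitrarily small. We ask how much cash the planner needs if every offer must be covered when it is made and unclaimed money can be offered again. For a class of thin-tailed signals that contains theirs as well as Gaussian signals, efficient learning is attainable if and only if his cumulative funding by date $t$ is at least $\log^* t$, up to an additive constant. With a fixed reserve, each unit of cash adds one more logarithm to the optimal growth rate of mistakes. For tail-regular signals we also determine both quantities under full disclosure. Finally, if the planner can conceal whether his money is already spent, a fixed reserve suffices exactly when it exceeds one agent's gain from acting correctly.
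\end{abstract}

\maketitle

\section{Introduction}

People who learn from one another's choices reveal too little of what they know. When strong private signals are rare, a wrong consensus can last so long that the expected number of mistakes is infinite \citep{RV}. A planner can repair this by paying agents who go against the consensus. How much money does he need?

\citet{BHJ} give two answers. The planner's \emph{budget}, the expected sum of all subsidies he offers, must be infinite. His \emph{expenditure}, the expected sum he pays, can be as small as he likes. Neither number tells him what to keep in the bank. The budget counts a dollar again each time it is offered and declined. Expenditure gives almost no weight to the rare histories in which many agents collect, yet he must pay in those histories too.

We study a planner who has to remain solvent. By date $t$ he has received $R(t)$ units of cash, where one unit is an agent's gain from choosing correctly. He may disclose whatever he wishes about past actions, and he may offer any subsidy that his current balance covers.

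Our main result (Theorem~\ref{thm:star}) identifies the funding paths under which he can make the expected number of mistakes finite. They are exactly those for which $R(t)-\log^*t$ is bounded below, where $\log^*t$ counts the logarithms needed to bring $t$ down to one. So no fixed sum is enough, but the dates at which further units arrive may grow like a tower of exponentials.

Behind this threshold is a formula for the value of a fixed reserve (Theorem~\ref{thm:reserve}). We also solve both problems for a planner who must disclose the whole history (Theorem~\ref{thm:full}). The table gives examples. Its middle columns show the order of the least expected number of mistakes among $T$ agents, and $F$ is the distribution of private beliefs.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ccc|c}
Disclosure & Signals & No cash & One unit & Two units & Funding needed\\ \hline
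Optimal & $F(q)=\Theta(q^2)$ & $\log T$ & $\log\log T$ & $\log\log\log T$ & $\log^*t$\\
Optimal & Gaussian & $\log T$ & $(\log\log T)^2$ & $(\log\log\log T)^2$ & $\log^*t$\\
Full & $F(q)=\Theta(q^2)$ & $T^{1/2}$ & $T^{1/4}$ & $T^{1/8}$ & $\log_2\log t$
\end{tabular}
\end{center}

One unit does so much because it can serve as a standing reward for dissent. Each agent who declines the reward confirms the consensus at no cost to the planner, and if nobody ever claims it, few mistakes are made. The danger is that somebody does. The planner therefore first gathers information without money, until a claim has become unlikely. He needs only enough confidence to offset the loss he would face with one unit less, and that loss is far smaller than $T$. Each unit thus replaces the horizon by the value of the previous problem. Our lower bounds show that neither subtler messages nor smaller payments improve on this by more than a constant factor.

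The last result (Theorem~\ref{thm:concealed}) shows that a fixed reserve fails only because agents can see when it is gone. Suppose the planner announces a single prize for the first dissenter and does not say whether it has been claimed. Any reserve above one unit then yields efficient learning. With a reserve of at most one unit, concealment does not change the order of mistakes.

\subsection*{Related Literature}
The underlying model is due to \citet{Ban}, \citet{BHW}, and \citet{SS}. Its speed of learning is analyzed by \citet{HMT} and \citet{RV}, and the efficiency criterion comes from the latter.

The closest paper is \citet{BHJ}. We use their instruments and their idea of subsidizing dissent only at extreme beliefs, which is related to the effect of condescension in \citet{ABMPT}. Our Lemma~\ref{lem:incentive} and Lemma~\ref{lem:basic}(d) adapt their Lemmas 1 and 2, and the proof of Theorem~\ref{thm:concealed} borrows the square-root argument of their Lemmas 5 and 6. They do not constrain realized payments. \citet{SST} show that the discounted optimum calls for contrarian behavior and implement it with transfers. \citet{IL} build a contrarian premium into preferences and ask when learning is complete.

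Keeping some agents uninformed so that their actions reveal more is an established device \citep{Sgroi,ADLO}. With finitely many signal values and agents who exogenously ignore the history at random, \citet{PRSS} show that the best mistake probability is of order $1/t$. The rates without cash in our table are in line with this literature. Our contribution concerns positive reserves.

Payments to myopic agents have also been studied in bandit problems. \citet{FKKK} and \citet{WH} measure their cost in expectation, while \citet{AT} discuss a cap on total payments. Thresholds of order $\log^*$ and $\log\log$ are familiar from learning with few rounds of adaptivity \citep{AAAK,PRCS}, where they come from similar recursions. Our planner can adapt at every date, and it is the agents' choices that use up his resource.

\section{Model}

\subsection{Setup}
The state $\theta$ is $h$ or $\ell$ with equal probability. Agents $t=1,2,\dots$ choose in turn an action $a_t\in\{h,\ell\}$, which earns one if $a_t=\theta$ and zero otherwise. Agent $t$ has a private signal, identified with the probability $q_t$ that it assigns to $h$. Given $\theta$, the $q_t$ are independent with continuous distribution function $F_\theta$. We assume $F_h(q)+F_\ell(1-q)=1$ and put $F=(F_h+F_\ell)/2$. Unless stated otherwise, $C$ and $\kappa$ denote positive constants that depend only on $F$ and may differ between occurrences.

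\subsubsection*{Thin Tails}
We assume throughout that, for some $p\ge1$ and all $q\in(0,1/2]$,
\begin{equation}\label{eq:thin}
F(q)\le Cq
\qquad\text{and}\qquad
\kappa\Big(\log\frac1q\Big)^p\le\log\frac1{F(q)}\le C\Big(\log\frac1q\Big)^p .
\end{equation}
Signals are \emph{tail-regular} with exponent $\alpha$ if $F(q)=\Theta(q^\alpha)$ as $q\to0$. For $\alpha\ge1$, the case treated by \citet{BHJ}, they satisfy \eqref{eq:thin} with $p=1$. Gaussian signals with a state-dependent mean satisfy it with $p=2$.

\subsubsection*{Efficiency Criterion}
Let $W_T=\sum_{t\le T}\one(a_t\ne\theta)$ and $W=\lim_TW_T$. Learning is \emph{efficient} if $\EE[W]<\infty$.

For $x\ge1$, let $\lg x=\max\{1,\log x\}$, and let $\lg^{(n)}$ be the $n$-fold iterate of $\lg$. Define $\tow(0)=1$ and $\tow(n+1)=\exp(\tow(n))$. Then
\[
\log^*x:=\min\{n\ge0:\lg^{(n)}x=1\}=\min\{n\ge0:x\le\tow(n)\}.
\]

\subsection{Planner's Intervention}
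The planner sees actions, but not signals or the state. He commits to a commonly known \emph{policy}. At each date it selects a message and an offer $\tau_t\in\mathbb R$ as a possibly random function of all earlier messages, offers, and actions. A positive offer rewards $h$ and a negative offer rewards $\ell$. The payment $\tilde\tau_t$ is $|\tau_t|$ if the rewarded action is taken and zero otherwise.

Agent $t$ knows the date and sees her message. Except in Theorem~\ref{thm:concealed}, offers are \emph{posted}, meaning that she also sees $\tau_t$. Under \emph{full disclosure} she sees everything the planner knows.

\subsubsection*{Solvency}
A \emph{funding path} is a nondecreasing function $R\colon\mathbb N\to[0,\infty)$. A policy is \emph{$R$-funded} if, almost surely,
\begin{equation}\label{eq:solvent}
|\tau_t|\le R(t)-\sum_{s<t}\tilde\tau_s\qquad\text{for all }t.
\end{equation}
A constant funding path is a \emph{reserve}. For a reserve $R$, let $V(T,R)$ be the infimum of $\EE[W_T]$ over $R$-funded policies. Let $V^{\mathrm{full}}(T,R)$ be the same infimum under full disclosure. Because the balance depends on the history, we let offers do so as well. In \citet{BHJ} they depend only on the date and the disclosed belief.

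\subsection{Agents' Decisions}
Let $I_t$ be what agent $t$ sees besides $q_t$. Put $\nu_t=\PP[\theta=h\mid I_t]$, and let $\tau_t^\theta$ be the expectation of $\tau_t$ given $I_t$ and the state $\theta$. The agent is risk neutral, so she chooses $h$ when
\begin{equation}\label{eq:choice}
q_t\,\nu_t\,(1+\tau_t^h)\ \ge\ (1-q_t)(1-\nu_t)(1-\tau_t^\ell).
\end{equation}
For a posted offer, $\tau_t^h=\tau_t^\ell=\tau_t$, and \eqref{eq:choice} reads $q_t\ge c_t$ for a cutoff $c_t\in[0,1]$. A posted offer with $|\tau_t|\ge1$ gives $c_t\in\{0,1\}$, so the action is uninformative.

If the offer is unseen but always satisfies $|\tau_t|\le1$, the rule is again a cutoff. Indeed, $1+\tau_t^h$ and $1-\tau_t^\ell$ are nonnegative. They cannot both vanish, because finite histories have the same null sets in the two states.

\section{A Benchmark}

Suppose first that \eqref{eq:solvent} is dropped and signals are tail-regular with $\alpha\ge1$. Theorem 2 of \citet{BHJ} then gives efficient learning under full disclosure, with arbitrarily small expected payments. By their Theorem 1, every efficient scheme in their class has $\limsup_t|\tau_t|=1$ almost surely.

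Each of these large offers is accepted with positive probability, so one should expect any fixed reserve to run out on some histories. The two theorems do not say how costly that is, or how quickly the reserve must be replenished.

\section{Results}

\begin{theorem}\label{thm:star}
Some $R$-funded policy makes learning efficient if and only if
\[
\inf_{t\ge1}\big(R(t)-\log^*t\big)>-\infty .
\]
\end{theorem}

The condition is the same for all signals satisfying \eqref{eq:thin}, from uniform private beliefs to Gaussian signals. Its necessity follows from the next result, in which it matters that the constants depend on neither the horizon nor the reserve. Define
\[
y_0(T)=\lg T,\qquad y_k(T)=\big(\lg^{(k+1)}T\big)^p\quad(k\ge1).
\]

\begin{theorem}\label{thm:reserve}
Let $R\ge0$ be a reserve, $k=\lfloor R\rfloor$, and $\rho=k+1-R$. For every $T\ge1$,
\[
\kappa\rho\,y_k(T)\le V(T,R)\le C\,y_k(T).
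\]
\end{theorem}

Only whole units affect the growth rate. With tail-regular signals, a reserve of $0.99$ leaves order $\log T$ mistakes, while reserves of $1$ and $1.99$ both leave order $\log\log T$. The reason is that an agent who is nearly sure of the state will seriously consider dissenting only if nearly her whole stake is refunded.

\subsection*{Full Disclosure}
A planner who cannot withhold the history may need considerably more cash.

\begin{theorem}\label{thm:full}
Let signals be tail-regular with exponent $\alpha$. If $\alpha=1$, Theorems~\ref{thm:star} and~\ref{thm:reserve} remain true under full disclosure. If $\alpha>1$, put $\gamma=1-1/\alpha$. Then:
\begin{enumerate}[(i)]
\item For every reserve $R$ and every $T\ge1$, with $k$ and $\rho$ as above,
\[
\kappa\rho^{2\alpha}\,T^{\gamma^{k+1}}\le V^{\mathrm{full}}(T,R)\le C\,T^{\gamma^{k+1}}.
\]
\item For a funding path $R$, some $R$-funded full-disclosure policy makes learning efficient if and only if
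\[
\inf_{t\ge3}\Big(R(t)-\frac{\log\log t}{\log(1/\gamma)}\Big)>-\infty .
\]
\end{enumerate}
\end{theorem}

For $\alpha>1$, each unit multiplies the exponent by $\gamma$. Over long horizons, control of disclosure is therefore worth more than any fixed reserve.

\subsection*{Posted vs Concealed Offers}
Say that offers are \emph{concealed} if the agent sees only her message before acting. She still knows the rule that determines $\tau_t$, and \eqref{eq:solvent} still applies, so no promise is ever broken.

\begin{theorem}\label{thm:concealed}
Suppose offers may be concealed, and let $R$ be a reserve.
\begin{enumerate}[(i)]
\item If $R>1$, learning is efficient under some $R$-funded policy that pays at most one agent.
\item If $R\le1$, the bounds of Theorem~\ref{thm:reserve} remain valid, so learning is inefficient. For every $R$, the lower bound remains valid for policies with $|\tau_t|\le1$.
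\end{enumerate}
\end{theorem}

In (i), an agent who arrives after the prize has been claimed believes that it is probably still available, and so her action remains informative. The prize is raised to make up for the chance that it is gone. By (ii), it must sometimes exceed her whole stake, even though a posted offer of that size would be useless.

\section{Analysis}

We now state the three lemmas on which the results rest and explain how they fit together. The Appendix contains the proofs.

\subsection{Agents' Incentives}
Let $\mathscr H_t$ be the planner's information just after he selects the message and offer for date $t$, and write $\EE_t=\EE[\,\cdot\mid\mathscr H_t]$. Put
\[
\pi_t=\PP[\theta=h\mid\mathscr H_t],\qquad m_t=\min\{\pi_t,1-\pi_t\},\qquad u_t=\min\{c_t,1-c_t\}.
\]
We call $m_t$ the planner's \emph{doubt}. It is a supermartingale, since $\pi_t$ is a martingale. Also put
\[
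e_t=\PP[a_t\ne\theta\mid\mathscr H_t],\qquad f_t=e_t+(1-|\tau_t|)\,u_t .
\]
An action reveals little when $u_t$ is small. The first lemma says that raising $u_t$ costs mistakes in proportion, unless the offer is close to one.

\begin{lemma}\label{lem:incentive}
Suppose offers are posted, or are concealed and satisfy $|\tau_t|\le1$. Then $f_t\ge e_t$ and $\EE[f_t]\le C\,\PP[a_t\ne\theta]$.
\end{lemma}

\subsection{The Cost of a Payment}
We bound future mistakes by functions $\Phi_0,\dots,\Phi_k$ of the planner's doubt, using $\Phi_j$ after $j$ large payments. Let
\[
D_t(\Phi)=\Phi(m_t)-\EE_t[\Phi(m_{t+1})]
\]
be the expected progress at date $t$. Condition (a) below charges progress under a small offer to current mistakes. Condition (b) allows progress under a large offer to be charged to the risk of paying it.

\begin{lemma}\label{lem:ladder}
Take a policy as in Lemma~\ref{lem:incentive} that is funded by a reserve $R$, and let $k=\lfloor R\rfloor$ and $\rho=k+1-R$. Fix $b,K\ge1$ and put $\eps=2^{-b-2}$. Let $\Phi_0,\dots,\Phi_k$ be nonnegative continuous functions on $[0,1/2]$ with $\Phi_k(m)\le Tm$ and $\Phi_j\le\eps\Phi_{j+1}$ for $j<k$. Suppose that for all $t\le T$:
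\begin{enumerate}[(a)]
\item if $j\le k$, $\delta\in(0,1]$, and $|\tau_t|\le1-\delta$, then $D_t(\Phi_j)\le K\delta^{-b}f_t$;
\item if $j<k$ and $\tau_t\ne0$, then $D_t(\Phi_j)\le Kf_t+\eps\,\EE_t[\Phi_{j+1}(m_{t+1})\one(\tilde\tau_t>0)]$.
\end{enumerate}
Then $\EE[W_T]\ge\kappa\rho^b\,\Phi_0(1/2)$, where $\kappa$ depends only on $F$, $b$, and $K$.
\end{lemma}

\subsection{Spending One Unit}
Our policies with posted offers consist of consecutive \emph{stages}. A stage has a threshold $z\in(0,1/2)$, a \emph{release date} $t_*$, and a function $u$ on $(0,z]$ with $m\le u(m)\le1/2$. It runs in two phases.

\emph{Unpaid phase.} No offers are made. In a \emph{transparent} stage, every agent is shown the history. In a \emph{selective} stage, agent $t$ is shown the history if $m_t\le z$ and receives a blank message otherwise.

\emph{Offer phase.} This phase starts at the stage's first date $t\ge t_*$ with $m_t\le z$. Agents are shown the history and are offered a reward for the \emph{contrarian} action, the one less likely to be correct. The reward sets the cutoff to $u(m_t)$ if $\pi_t>1/2$ and to $1-u(m_t)$ if $\pi_t<1/2$. By \eqref{eq:choice}, this takes an offer with $|\tau_t|<1$. The stage ends with the first contrarian action of this phase.

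A stage makes at most one payment. Hence the policy is $R$-funded if, for every $n$, the release date $t_n$ of the $n$th stage satisfies $R(t_n)\ge n$.

For selective stages, let $g(X)=(\lg X)^p$. For transparent stages, assume that signals are tail-regular, and let $g(X)=X^\gamma$ if $\alpha>1$ and $g(X)=\lg X$ if $\alpha=1$.

\begin{lemma}\label{lem:stage}
Consider policies whose stages are all selective or all transparent. To each parameter $X\ge1$ one can assign $z$ and $u(\cdot)$ with the following property. If $t_*\le X+1$, then, given any history at which the stage begins,
\[
\EE[\text{mistakes in the stage}]\le Cg(X),\qquad \PP[\text{the stage ends}]\le\frac{g(X)}{2X}.
\]
If such stages are run with a finite or infinite sequence of parameters satisfying $g(X_{n+1})\le X_n$, the expected number of mistakes in all of them is at most $2Cg(X_1)$.
\end{lemma}

\subsection{Proof Sketch of Theorems~\ref{thm:star} and~\ref{thm:reserve}}
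Take $p=1$. Lemma~\ref{lem:stage} lets each parameter be the exponential of the one before, and the total loss is governed by the first. With $k$ units and horizon $T$, we take $X_{k+1}=T$ and work backward to a loss of order $\lg^{(k+1)}T$. With an infinite horizon, we fix $X_1$ and work forward. The $n$th unit is then not needed before a date of tower height $n$.

For the converse, we apply Lemma~\ref{lem:ladder} to $\Phi_j(m)=\log(1+A_jm)$. Unless $F(u_t)$ exceeds $1/A_j$, progress is no larger than current mistakes, up to a constant. If it does, the offer is accepted too often to be harmless, provided $A_{j+1}$ is roughly exponential in $A_j$. Starting from $\log A_k$ of order $\log T$, each of the $k$ steps down costs one logarithm.

\section{Conclusions}

An infinite budget can be backed by very little cash. Funding of $\log^*t$ by date $t$ suffices, and nothing that falls arbitrarily far below it does. The requirement depends on what agents observe. It rises to order $\log\log t$ when they see the history and $\alpha>1$, and it falls to just over one unit when they cannot tell whether the prize is still available.

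Our estimates leave the leading constants open. We have also not determined the funding requirement for Gaussian signals under full disclosure, where our argument needs tail regularity.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Both the model and the quantities $m_t,u_t,e_t,f_t$ are invariant under exchanging $h$ and $\ell$. We use this to assume, as convenient, either $c_t\le1/2$ or $\pi_t\ge1/2$. If $u_t=0$, the planner's belief does not move and every upper bound on its movement below is trivial. Let $\lambda_t=\log(\pi_t/(1-\pi_t))$ and $\kappa_0=F_h(1/2)>0$.

\begin{lemma}\label{lem:basic}
Let $u\in(0,1/2]$.
\begin{enumerate}[(a)]
\item $F(u)\le F_\ell(u)\le2F(u)$, $\ F_h(u)\le2uF(u)$, and $F_\ell(u)-F_h(u)\ge\kappa F(u)$.
\item If $F(v)\le F(u)/2$, then $F_h(u)\ge vF(u)$. In particular, $F_h(u)\ge\kappa F(u)^2$. For tail-regular signals, $F_h(x)\ge\kappa xF_\ell(x)$ for all $x\in(0,1]$.
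\item If $c_t\le1/2$, action $h$ has probability at least $\kappa_0$ in each state, so $e_t\ge\kappa_0(1-\pi_t)$. For every cutoff, $e_t\ge\kappa_0m_t$.
\item $\EE_t|\pi_{t+1}-\pi_t|\le4m_tF(u_t)$ and $\EE_t|\lambda_{t+1}-\lambda_t|\le C(e_t+F(u_t))$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof}]
Bayes' rule gives $dF_h=2q\,dF$ and $dF_\ell=2(1-q)\,dF$. This yields the first two claims in (a), and also
\[
F_\ell(u)-F_h(u)=2\int_0^u(1-2q)\,dF\ge F(\min\{u,1/4\})\ge F(1/4)F(u).
\]
For (b), we have $F_h(u)\ge2v(F(u)-F(v))\ge vF(u)$. By \eqref{eq:thin} we may take $v=\kappa F(u)$, and for tail-regular signals we may take $v=\kappa u$. For $x>1/2$, use $F_h(x)\ge\kappa_0$. Part (c) follows from $1-F_h(c_t)\ge1-F_\ell(c_t)\ge1-F_\ell(1/2)=\kappa_0$ and symmetry.

For (d), let $c_t=u\le1/2$ and evaluate all distribution functions at $u$. Bayes' rule gives
\[
\EE_t|\pi_{t+1}-\pi_t|=2\pi_t(1-\pi_t)(F_\ell-F_h)\le4m_tF.
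\]
Action $h$ raises $\lambda_t$ by $\log\frac{1-F_h}{1-F_\ell}\le F_\ell/\kappa_0$. Action $\ell$ lowers it by $\log(F_\ell/F_h)$ and has probability at most $F_h+(1-\pi_t)F_\ell$. We have $F_h\log(F_\ell/F_h)\le F_\ell$. By (b), we also have $F_\ell\log(F_\ell/F_h)\le2F\log(C/F)\le C$. Thus $\EE_t|\lambda_{t+1}-\lambda_t|\le CF+C(1-\pi_t)$, and (c) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:incentive}}]
Whenever $u_t>0$ we have $|\tau_t|\le1$, so $f_t\ge e_t$. Condition on $I_t$ and suppose $0<c_t\le1/2$. Since \eqref{eq:choice} holds with equality at the cutoff,
\begin{align*}
\EE[(1-|\tau_t|)u_t\mid I_t]
&\le c_t\nu_t(1+\tau_t^h)+c_t(1-\nu_t)\\
&=(1-\nu_t)\big[(1-c_t)(1-\tau_t^\ell)+c_t\big]\le2(1-\nu_t).
\end{align*}
By Lemma~\ref{lem:basic}(c), $\PP[a_t\ne\theta\mid I_t]\ge\kappa_0(1-\nu_t)$. The case $1/2<c_t<1$ is symmetric. Taking expectations proves the claim with $C=1+2/\kappa_0$.
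\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ladder}}]
Let $\delta_j=\rho\,2^{-j-1}$. Put $\sigma_0=1$ and $\sigma_{k+1}=T+1$. For $j<k$, let $\sigma_{j+1}=t+1$, where $t$ is the first date in $[\sigma_j,T]$ with $\tilde\tau_t>1-\delta_j$. If there is no such date, let $\sigma_{j+1}=T+1$. Write $S_j=\EE[\Phi_j(m_{\sigma_j})]$ and $Q=\sum_{t\le T}\EE[f_t]$. The event $\{\sigma_j\le t<\sigma_{j+1}\}$ is $\mathscr H_t$-measurable, so
\begin{equation}\label{eq:telescope}
S_j=\EE[\Phi_j(m_{\sigma_{j+1}})]+\EE\sum_{\sigma_j\le t<\sigma_{j+1}}D_t(\Phi_j).
\end{equation}

Let $j<k$. The first term is at most $\eps S_{j+1}$. In the sum, apply (a) when $|\tau_t|\le1-\delta_j$ and (b) otherwise. In the second case a payment forces $\sigma_{j+1}=t+1$. Thus the last terms of (b) have total expectation at most $\eps S_{j+1}$, and
\[
S_j\le K\delta_j^{-b}Q+2\eps S_{j+1}.
\]
If $\sigma_k\le t\le T$, all $k$ of these payments have been made. Since $\sum_{j\le k}\delta_j<\rho$, solvency gives $|\tau_t|\le R-\sum_{j<k}(1-\delta_j)\le1-\delta_k$. Hence \eqref{eq:telescope} and (a) give
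\[
S_k\le T\,\EE[m_{T+1}]+K\delta_k^{-b}Q .
\]
Doubt is a supermartingale, so $T\,\EE[m_{T+1}]\le\sum_{t\le T}\EE[m_t]\le\EE[W_T]/\kappa_0$. Also $Q\le C\,\EE[W_T]$ by Lemma~\ref{lem:incentive}. Finally, $(2\eps)^j\delta_j^{-b}=2^{b-j}\rho^{-b}$. Therefore
\[
\Phi_0(1/2)=S_0\le\big(\kappa_0^{-1}+2^{b+1}CK\rho^{-b}\big)\,\EE[W_T].\qedhere
\]
\end{proof}

The next two lemmas control the two phases of a stage.

\begin{lemma}\label{lem:occupation}
Suppose that $c_t\le1/2$ whenever $\pi_t>1/2$, and $c_t\ge1/2$ whenever $\pi_t<1/2$. For $\beta\ge1$, $z\in(0,1/2)$, and any date $s$,
\[
\EE_s\sum_{t\ge s}\one(m_t>z)\,m_t^{1-\beta}F(u_t)\le C\Big(z^{1-\beta}+\int_z^1x^{-\beta}\,dx\Big),
\]
where $C$ depends only on $F$ and $\beta$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Define $\psi$ on $[0,1]$ by $\psi(0)=\psi(1)=0$ and
\[
\psi''(x)=-\big(\max\{z,\min\{x,1-x\}\}\big)^{-\beta-1}.
\]
This function is concave, symmetric, and nonnegative. Its maximum is
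\[
\psi(1/2)=\int_0^{1/2}x|\psi''(x)|\,dx\le z^{1-\beta}+\int_z^1x^{-\beta}\,dx .
\]
Since $\psi(m_t)=\psi(\pi_t)$, we have $D_t(\psi)\ge0$ and $\EE_s\sum_{t\ge s}D_t(\psi)\le\psi(1/2)$. It remains to show that $D_t(\psi)\ge\kappa m_t^{1-\beta}F(u_t)$ when $m_t>z$.

Assume $m:=m_t=1-\pi_t>z$ and $c_t=u\in(0,1/2]$. Action $\ell$ has some probability $P\le2F(u)$ and raises $1-\pi_t$ to $m+d$, where
\[
Pd=m(1-m)\big(F_\ell(u)-F_h(u)\big)\ge\kappa mF(u).
\]
In particular, $d\ge\kappa_1m$ for a constant $\kappa_1\in(0,1]$. Because $1-\pi_t$ is a martingale, $D_t(\psi)$ is the expected gap between $\psi$ and its tangent at $m$, evaluated at $1-\pi_{t+1}$. The gap is nonnegative after $h$. After $\ell$ it equals
\[
\int_m^{m+d}(m+d-x)|\psi''(x)|\,dx\ \ge\ \frac{\kappa_1m}{2}\cdot\frac d2\cdot(2m)^{-\beta-1},
\]
as one sees by integrating only over $[m,m+\kappa_1m/2]$. Multiplying by $P$ gives the claim.
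\end{proof}

\begin{lemma}\label{lem:offer}
Suppose $u(\cdot)$ is nondecreasing and $m/F(u(m))\le\phi(m)$ on $(0,z]$ for a nondecreasing $\phi$. Given any history at which it begins, the offer phase ends with probability at most $C\sum_{n\ge0}u(z\mathrm e^{-n})$. Its expected number of mistakes is at most $1+C\sum_{n\ge0}\phi(z\mathrm e^{-n})$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Until a contrarian action occurs, doubt follows a deterministic sequence $z\ge x_0>x_1>\cdots$. Put $v_i=u(x_i)$. By Bayes' rule and Lemma~\ref{lem:basic}(a),
\[
x_i-x_{i+1}\ge x_i(1-x_i)\big(F_\ell(v_i)-F_h(v_i)\big)\ge\kappa x_iF(v_i).
\]
So $\log x_i$ falls by at least $\kappa F(v_i)$ at step $i$. For each $n$, the sum of $F(v_i)$ over the indices with $x_i\in(z\mathrm e^{-n-1},z\mathrm e^{-n}]$ is therefore at most $1+1/\kappa$. Thus, for every nondecreasing $\chi\ge0$,
\begin{equation}\label{eq:blocks}
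\sum_iF(v_i)\chi(x_i)\le C\sum_{n\ge0}\chi(z\mathrm e^{-n}).
\end{equation}
If step $i$ is reached, a contrarian action has probability $(1-x_i)F_h(v_i)+x_iF_\ell(v_i)\le4v_iF(v_i)$, since $x_i\le v_i$. Taking $\chi=u$ in \eqref{eq:blocks} gives the first claim. The phase contains at most one contrarian action, and a wrong conforming action at step $i$ has probability at most $x_i\le F(v_i)\phi(x_i)$. Taking $\chi=\phi$ gives the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stage}}]
An agent who sees the history and has no offer uses the cutoff $1-\pi_t$. She minimizes her mistake probability, so $e_t\le m_t$. Unpaid dates with $m_t\le z$ precede $t_*$, and hence contribute at most $Xz$ expected mistakes.

\emph{Selective stages.} We first show by induction on $t$ that a blank message induces the cutoff $1/2$. Exchanging $h$ and $\ell$ in a history of earlier actions replaces each $\pi_s$ by $1-\pi_s$ and each $c_s$ by $1-c_s$. It leaves doubts, stages, and phases unchanged. By symmetry of the signals, a history is as likely in state $h$ as its mirror image is in state $\ell$. So a blank message at date $t$ is equally likely in both states, and $\nu_t=1/2$.

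Let $z=\exp(-K(\lg X)^p)$ for a large constant $K$, and let $u(m)$ be the smallest solution of $F(u)=\sqrt m$. For $m\le z$ we have $F(m)<\sqrt m\le1/2$, so $m\le u(m)\le1/2$. By Lemma~\ref{lem:occupation} with $\beta=1$, the expected number of blank messages in the stage is at most $CK(\lg X)^p$. Also $Xz\le1$. By Lemma~\ref{lem:offer} with $\phi(m)=\sqrt m$, the offer phase adds at most $C$ expected mistakes.

By \eqref{eq:thin}, $u(m)\le\exp(-\kappa(\log\frac1m)^{1/p})$. Using $(x+n)^{1/p}\ge(x^{1/p}+n^{1/p})/2$ in Lemma~\ref{lem:offer}, we find that the stage ends with probability at most $C\exp(-\kappa K^{1/p}\lg X)$, where $C$ and $\kappa$ do not depend on $K$. Fix $K$ so large that this is at most $1/(2X)\le g(X)/(2X)$ for all $X\ge1$.

\emph{Transparent stages.} Let $z=\eta X^{-1/\alpha}$ for a small constant $\eta<1/2$, and let $u(m)=z(m/z)^{1/(2\alpha)}\in[m,z]$. Lemma~\ref{lem:offer} applies with $\phi(m)=Cz^{1-\alpha}(m/z)^{1/2}$. The stage therefore ends with probability at most $Cz$. As $X^{1-1/\alpha}\le g(X)$, we can fix $\eta$ so that this is at most $g(X)/(2X)$. The offer phase has at most $1+Cz^{1-\alpha}$ expected mistakes.

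At unpaid dates, $u_t=m_t$ and $e_t\le m_t\le Cm_t^{1-\alpha}F(u_t)$. By Lemma~\ref{lem:occupation} with $\beta=\alpha$, the expected number of mistakes in the whole stage is at most
\[
1+Xz+C\Big(z^{1-\alpha}+\int_z^1x^{-\alpha}\,dx\Big)\le Cg(X).
\]

\emph{Consecutive stages.} Let $P_n$ be the probability that stage $n$ is reached. Then
\[
P_{n+1}\,g(X_{n+1})\le P_n\frac{g(X_n)}{2X_n}X_n=\tfrac12P_n\,g(X_n).
\]
Hence $\sum_nP_n\,Cg(X_n)\le2Cg(X_1)$.
\end{proof}

Fix $M\ge1$ with $(\log M+p)^p\le M$. When $g=(\lg)^p$, we then have
\begin{equation}\label{eq:M}
g(Mx^p)\le M(\lg x)^p\qquad\text{for all }x\ge1 .
\end{equation}
We prove Theorem~\ref{thm:reserve} first, since Theorem~\ref{thm:star} uses it.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reserve}}]
\emph{Upper bound.} We describe the policy up to date $T$ and make no offers afterward. If $k=0$, use one selective stage with $z=1/(3T)$ and release date $T+1$. Lemma~\ref{lem:occupation} with $\beta=1$ bounds the expected number of blank messages by $C\lg T$. The other agents make at most $Tz$ expected mistakes.

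If $k\ge1$, use $k+1$ selective stages with $X_n=M(\lg^{(k+1-n)}T)^p$. The first $k$ have release date $1$, and the last has release date $T+1\le X_{k+1}+1$. This policy is funded by $k$ units, and its stages cover the first $T$ dates. By \eqref{eq:M} and Lemma~\ref{lem:stage}, $\EE[W_T]\le2Cg(X_1)\le2CMy_k(T)$.

\smallskip
\emph{Lower bound.} Take any $R$-funded policy as in Lemma~\ref{lem:incentive}, and write $y_n=y_n(T)$. We will choose a small $\eta\in(0,1)$ and then a large $Y_0$, both depending only on $F$. If $y_k<Y_0$, the claim follows from $\EE[W_T]\ge\EE[e_1]\ge\kappa_0/2$. So assume $y_k\ge Y_0$.

If $n\ge1$ and $y_n>1$, then $y_n\le(\log y_{n-1})^p$. Once $(\log Y_0)^p\le Y_0$, it follows that $y_n\ge Y_0$ for all $n\le k$. Define
\[
L_j=\eta\,y_{k-j},\qquad A_j=\exp(L_j),\qquad\Phi_j(m)=\log(1+A_jm),
\]
and take $Y_0\ge1/\eta$, so that $L_j\ge1$. Then $\Phi_k(m)\le T^\eta m\le Tm$ and $\Phi_0(1/2)\ge\eta y_k/2$. It suffices to verify the other hypotheses of Lemma~\ref{lem:ladder} with $b=1$ and $\eps=1/8$.

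\emph{Step 1: consecutive levels.} Fix $j<k$ and let $Y=y_{k-j-1}\ge Y_0$. Then
\[
L_{j+1}=\eta Y,\qquad L_j\le\eta(\log Y)^p .
\]
For large $Y_0$ this gives $(1+A_j)^8\le A_{j+1}$. By convexity in $m$,
\[
(1+A_jm)^8\le1+(1+A_j)^8m\le1+A_{j+1}m,
\]
so $\Phi_j\le\Phi_{j+1}/8$.

Choose $v\in(0,1/2)$ with $F(v)=1/(2A_j)$. By \eqref{eq:thin}, $v\ge\kappa/A_j$ and $\kappa(\log\frac1v)^p\le2L_j\le2\eta(\log Y)^p$. Fix $\eta$ so small that the latter implies $v\ge Y^{-1/2}$. For any constant $C$, we can then make
\begin{equation}\label{eq:gap}
v\,(L_{j+1}-L_j-C)\ \ge\ Y^{-1/2}\big(\eta Y-\eta(\log Y)^p-C\big)
\end{equation}
as large as we wish by increasing $Y_0$.

\emph{Step 2: condition (a).} Let $j\le k$ and $s=\min\{1,A_jm_t\}$. Since $m_t=1/(1+\exp|\lambda_t|)$, we have $m_{t+1}\ge m_t\exp(-|\lambda_{t+1}-\lambda_t|)$. On $x\ge0$, the derivative of $x\mapsto\Phi_j(m_t\mathrm e^{-x})$ is at most $s$ in absolute value. Lemma~\ref{lem:basic}(d) therefore gives
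\begin{equation}\label{eq:drop}
D_t(\Phi_j)\le C\big(e_t+sF(u_t)\big).
\end{equation}
If $|\tau_t|\le1-\delta$, then $f_t\ge\delta(e_t+u_t)$. As $F(u_t)\le Cu_t$, condition (a) follows.

\emph{Step 3: condition (b).} Let $j<k$, $\tau_t\ne0$, and $c_t=u\in(0,1/2]$. If $\pi_t<1/2$, then $e_t\ge\kappa_0/2$. If $F(u)\le1/A_j$, then $sF(u)\le m_t\le e_t/\kappa_0$. In both cases \eqref{eq:drop} gives $D_t(\Phi_j)\le Cf_t$.

Now suppose $\pi_t\ge1/2$ and $F(u)>1/A_j$. Let $a$ be the rewarded action, and let $x_h$ and $x_\ell$ be the probabilities, given $\mathscr H_t$, of the events $\{\theta=h,a_t=a\}$ and $\{\theta=\ell,a_t=a\}$. With $v$ from Step 1, we have $F(v)\le F(u)/2$. Use Lemma~\ref{lem:basic}(a) and (b) if $a=\ell$, and Lemma~\ref{lem:basic}(c) if $a=h$. In either case,
\[
x_h\ge\kappa vF(u)\ge\kappa sF(u)\,v,\qquad x_\ell\ge\kappa m_tF(u)\ge\kappa sF(u)/A_j .
\]
By Bayes' rule,
\[
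\EE_t[\Phi_{j+1}(m_{t+1})\one(\tilde\tau_t>0)]=G(x_h,x_\ell):=(x_h+x_\ell)\,\Phi_{j+1}\Big(\frac{\min\{x_h,x_\ell\}}{x_h+x_\ell}\Big).
\]
The function $G$ is the perspective of the concave function $\pi\mapsto\Phi_{j+1}(\min\{\pi,1-\pi\})$. It is thus concave and homogeneous of degree one, and so superadditive. Being nonnegative, it is nondecreasing in each argument. Since $v\ge\kappa/A_j$ and $v+1/A_j\le1$,
\[
G(x_h,x_\ell)\ge\kappa sF(u)\,G(v,1/A_j)\ge\kappa sF(u)\,v\,(L_{j+1}-L_j-C).
\]
By \eqref{eq:gap}, for large $Y_0$ this is at least eight times the term $CsF(u)$ in \eqref{eq:drop}. This proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:star}}]
Suppose $R(t)\ge\log^*t-d$ for all $t$, where $d\ge0$ is an integer. Use selective stages with $X_n=M\tow(n+d)^p$ and release dates $t_n=\lceil\tow(n+d)\rceil\le X_n+1$. Since $R(t_n)\ge n$, the policy is $R$-funded. By \eqref{eq:M}, $g(X_{n+1})\le X_n$. Lemma~\ref{lem:stage} gives $\EE[W]<\infty$.

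Conversely, take an efficient $R$-funded policy, fix $T$, and let $k=\lceil R(T)\rceil$. Deleting all offers after $T$ leaves $W_T$ unchanged and gives a policy funded by the reserve $k$. Theorem~\ref{thm:reserve}, with $\rho=1$, yields $\lg^{(k+1)}T\le y_k(T)\le\EE[W]/\kappa$. Hence
\[
\log^*T\le k+1+\log^*\big(\EE[W]/\kappa\big)\le R(T)+2+\log^*\big(\EE[W]/\kappa\big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:full}}]
If $\alpha=1$, then $p=1$, and transparent and selective stages have the same $g$. The constructions above that use Lemma~\ref{lem:stage} therefore work with transparent stages, now for $k=0$ too. The lower bounds already cover full disclosure. From here on, let $\alpha>1$.

\smallskip
\emph{Upper bound in (i).} Use $k+1$ transparent stages with $X_n=T^{\gamma^{k+1-n}}$ and release dates $1,\dots,1,T+1$, and delete all offers after $T$. As $g(X_{n+1})=X_n$, Lemma~\ref{lem:stage} gives $\EE[W_T]\le CT^{\gamma^{k+1}}$.

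\smallskip
\emph{Lower bound in (i).} Let $\eta\in(0,1)$ be a small constant. If $T^{\gamma^k}<1/\eta$, the first agent's mistake probability suffices. Otherwise define
\[
A_j=\eta\,T^{\gamma^{k-j}}\ge1,\qquad\Phi_j(m)=\min\{A_jm,\,A_j^\gamma\}.
\]
Then $\Phi_k(m)\le Tm$ and $\Phi_0(1/2)\ge\eta^\gamma T^{\gamma^{k+1}}/2$. We apply Lemma~\ref{lem:ladder} with $b=2\alpha$. For $j<k$,
\begin{equation}\label{eq:next}
\Phi_{j+1}(m)\ge A_{j+1}^\gamma m=\eta^{-1/\alpha}A_jm ,
\end{equation}
so $\Phi_j\le\eps\Phi_{j+1}$ when $\eta$ is small. Since $\Phi_j$ is $A_j$-Lipschitz, Lemma~\ref{lem:basic}(d) gives
\begin{equation}\label{eq:lip}
D_t(\Phi_j)\le4A_jm_tF(u_t).
\end{equation}

To check (a), let $|\tau_t|\le1-\delta$ and $\pi_t\ge1/2$. Let $\omega=(1-\pi_t)/\pi_t\in[m_t,2m_t]$, and let $\omega'$ be the same odds at date $t+1$. Since $\nu_t=\pi_t$, \eqref{eq:choice} gives
\[
\frac{\delta\omega}{2}\le\frac{c_t}{1-c_t}\le\frac{2\omega}{\delta}.
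\]
Hence $c_t\ge\delta\omega/3$, $\ 1-c_t\ge\delta/3$, and $u_t\le4m_t/\delta$. By Lemma~\ref{lem:basic}(b),
\[
\omega'=\omega\frac{F_\ell(c_t)}{F_h(c_t)}\in[\omega,C/\delta]\ \text{ after }\ell,
\qquad
\omega'=\omega\frac{F_h(1-c_t)}{F_\ell(1-c_t)}\in[\kappa\delta\omega,\omega]\ \text{ after }h .
\]
In both cases $m_{t+1}\ge\frac12\min\{\omega',1/\omega'\}\ge\kappa_1\delta m_t$ for a constant $\kappa_1>0$. If $\kappa_1\delta m_t\ge A_j^{-1/\alpha}$, then $\Phi_j(m_{t+1})=A_j^\gamma$ and $D_t(\Phi_j)\le0$. Otherwise $u_t\le C\delta^{-2}A_j^{-1/\alpha}$, and \eqref{eq:lip} gives $D_t(\Phi_j)\le C\delta^{-2\alpha}m_t\le C\delta^{-2\alpha}f_t$.

To check (b), let $\tau_t\ne0$ and $c_t=u\in(0,1/2]$. Define $a$, $x_h$, and $x_\ell$ as in Step 3 above. If $a=h$, both $x_h$ and $x_\ell$ are at least $\kappa_0m_t$. If $a=\ell$, the offer has raised the cutoff above $1-\pi_t$, so $m_t=1-\pi_t<u$. Then $x_h\ge\kappa uF(u)\ge\kappa m_tF(u)$ and $x_\ell\ge m_tF(u)$. In either case,
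\[
\EE_t[m_{t+1}\one(\tilde\tau_t>0)]=\min\{x_h,x_\ell\}\ge\kappa m_tF(u).
\]
Together with \eqref{eq:next} and \eqref{eq:lip}, this gives
\[
D_t(\Phi_j)\le C\eta^{1/\alpha}\,\EE_t[\Phi_{j+1}(m_{t+1})\one(\tilde\tau_t>0)],
\]
which implies (b) for small $\eta$.

\smallskip
\emph{Part (ii).} Suppose the infimum is at least $-d$, where $d\ge0$. Use transparent stages with $X_n=\exp(\gamma^{-n-d})$ and $t_n=\lceil X_n\rceil\ge3$. Then $R(t_n)\ge n$ and $g(X_{n+1})=X_n$, so the policy is $R$-funded and efficient. Conversely, truncate an efficient policy as in the proof of Theorem~\ref{thm:star}. By (i), $\gamma^{\lceil R(T)\rceil+1}\log T$ is bounded in $T$. Taking logarithms gives the condition.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:concealed}}]
The lower bound in Theorem~\ref{thm:reserve} was proved for all policies covered by Lemma~\ref{lem:incentive}, and $R\le1$ forces $|\tau_t|\le1$. The upper bound persists because the message can state the offer. This proves (ii).

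For (i), fix $R>1$. We first specify the cutoffs and then construct prizes that induce them.

\emph{Step 1: target cutoffs.} For $u\in(0,1/2]$, with all distribution functions evaluated at $u$, let $B(u)=\sqrt{F_hF_\ell}+\sqrt{(1-F_h)(1-F_\ell)}$. By Lemma~\ref{lem:basic}(a), for some $\kappa_1>0$,
\[
1-B(u)\ge\tfrac12\big(\sqrt{F_\ell}-\sqrt{F_h}\big)^2\ge\frac{(F_\ell-F_h)^2}{8F_\ell}\ge\kappa_1F(u).
\]
Let $K=2/\kappa_1$ and take an integer $N\ge2K$. The first $N$ agents get no information and no offer, so $u_t=1/2$. For $t>N$, the only message is a recommendation $r_t$, the state the planner considers more likely, with ties broken by a fair coin. Let $u_t$ be the smallest solution of $F(u_t)=K/t$. The target cutoff is $u_t$ if $r_t=h$ and $1-u_t$ if $r_t=\ell$.

Suppose agents use these cutoffs. By Bayes' rule and symmetry,
\[
\EE_t\sqrt{\pi_{t+1}(1-\pi_{t+1})}=B(u_t)\sqrt{\pi_t(1-\pi_t)}.
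\]
Since $F(u_s)\ge K/s$ for all $s\ge2K$, for $t>N$ we obtain
\[
0<\mu_t:=\PP[r_t\ne\theta]=\EE[m_t]\le\prod_{s<t}B(u_s)\le Ct^{-2}.
\]
Call $a_t\ne r_t$ a \emph{dissent}. By Lemma~\ref{lem:basic}(a) and \eqref{eq:thin},
\[
\PP[a_t\ne r_t]\le\mu_t+F_h(u_t)\le Ct^{-2}+\frac{2K}{t}\exp\Big(-\kappa\big(\log(t/K)\big)^{1/p}\Big).
\]
These bounds are summable and do not depend on $N$. In particular,
\[
\EE[W]\le N+\sum_{t>N}\big(\mu_t+\PP[a_t\ne r_t]\big)<\infty .
\]
Also $u_t\ge\kappa/t$ by \eqref{eq:thin}. We can therefore fix $N$ so large that $\mu_t<u_t$ for all $t>N$ and the probability of any dissent is at most $(1-1/R)/4$.

\emph{Step 2: prizes.} Let $Z_t$ be the event that no agent in $N+1,\dots,t-1$ has dissented. On $Z_t$, agent $t>N$ is paid $w_t$ if she dissents. Off $Z_t$, her offer is zero. Thus at most one agent is ever paid.

Suppose, inductively, that earlier agents use their target cutoffs. By symmetry it suffices to consider $r_t=h$, in which case $\nu_t=1-\mu_t$. Let $s^\theta$ be the probability of $Z_t$ given $r_t=h$ and the state $\theta$. Since $\PP[\theta=h,r_t=h]=(1-\mu_t)/2\ge1/4$, our choice of $N$ gives $s^h\ge1/R$.

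A prize $w\in[0,1/s^h)$ gives $\tau_t^\theta=-ws^\theta$. By \eqref{eq:choice}, it induces the cutoff with
\[
\frac{c_t}{1-c_t}=\frac{\mu_t}{1-\mu_t}\cdot\frac{1+ws^\ell}{1-ws^h}.
\]
As $w$ rises from $0$ to $1/s^h$, this cutoff moves continuously from $\mu_t<u_t$ toward $1$. So some $w_t<1/s^h\le R$ induces exactly $u_t$. This completes the induction. The resulting policy is $R$-funded, and it is efficient by Step 1.
\end{proof}

\end{document}
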